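# Sharp Recovery Limits of Regularized Incomplete Multi-view Clustering in a Two-Cluster Spiked Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Efficient and effective regularized incomplete multi-view clustering (EE-R-IMVC) owes its speed to discarding the kernel matrices. It keeps a few eigenvectors of each view and one prior, computed from the zero-filled average kernel. We determine how much signal this reduction can waste, whatever algorithm follows it. We study a two-cluster Gaussian spiked model with $m$ equally noisy views and label-independent missingness, as the number of samples tends to infinity. First, we find the exact threshold for beating random guessing from the base clustering matrices together with any fixed linear fusion of the kernels. We then compute the total signal-to-noise ratio required in the worst case. It is $1$ with all kernels, $m$ with the base matrices alone, and $(1+o(1))(m/2)^{2/3}$, for large $m$, when the zero-filled average is added. A simple reweighting of the prior lowers it to at most $\sqrt m$. No data-independent linear fusion into $o(\sqrt m)$ kernels improves even the leading constant of this bound. Finally, on an explicit instance, every algorithm using the original inputs stays at chance, while the reweighted prior has error $O(m^{-1/3})$.

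**Index Terms**—incomplete multi-view clustering, late fusion, information-theoretic lower bound, spiked random matrices

## 1 Introduction

Incomplete multi-view clustering groups samples for which only some of the views are recorded. One family of methods imputes the kernel matrices while clustering [2], and must store them all. A second family first replaces each kernel by its leading eigenvectors, called a base clustering matrix, and fuses these [3]. EE-IMVC belongs to the second family. Its regularized version, EE-R-IMVC, due to Liu et al. [1], also receives a prior $\mathbf H_0$, which their implementation extracts from the zero-filled average kernel.

The experiments in [1] show that the prior helps, and its authors ask which prior should be used. Their convergence and generalization results do not address this, because they do not measure what is lost before optimization starts. Three questions arise. i) *Complementarity.* Can the base matrices and the prior reveal the clusters together when neither does alone? ii) *Worst-case loss.* How strong can the cluster structure be while remaining invisible to both? iii) *Choice of prior.* Is the zero-filled average the best fixed way to fuse the kernels?

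We answer all three for two clusters in a Gaussian spiked kernel model. Table 1 lists the critical signal-to-noise ratio (SNR), above which accuracy better than chance is attainable on every instance.

TABLE 1: Critical SNR over all missing patterns and view qualities. The limit $n\to\infty$ is taken first, and $o(1)$ refers to $m\to\infty$.

| Input | Critical SNR |
|---|---|
| Base matrices only, as in EE-IMVC | $m$ |
| Base matrices and the entire zero-filled average kernel | $(1+o(1))(m/2)^{2/3}$ |
| Base matrices and the prior of Algorithm 1 | between $\sqrt m-2$ and $\sqrt m$ |
| Base matrices and the best fixed linear fusion into $r$ kernels, $1\le r\le m$ | $\Theta(\min\{\sqrt m,m/r\})$ |
| All kernels | $1$ |

Our contributions are as follows. 1) We prove an exact threshold for each instance. It shows that base matrices and fused kernels that are each strictly below their own threshold remain useless together. 2) We solve the resulting worst-case problem for zero filling, including its leading constant and its dependence on the missing rates. 3) We give a prior with no tuning parameter that is asymptotically optimal in the worst case among fixed linear fusions into one kernel.

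The lower bounds place no restriction on computation. They therefore hold for every objective, imputation rule, regularizer and solver applied to these inputs.

## 2 Related Work

### 2.1 Regularized Incomplete Multi-view Clustering

Let $\mathbf H_p$ contain the $k$ leading eigenvectors of the observed part of the $p$-th kernel, padded with zero rows. EE-R-IMVC [1] maximizes

$$
\operatorname{Tr}\Big[\mathbf H^\top\sum_{p=1}^m\beta_p(\mathbf H_p+\mathbf H_p^{(u)})\mathbf W_p\Big]+\lambda\operatorname{Tr}(\mathbf H^\top\mathbf H_0). \tag{1}
$$

The consensus $\mathbf H$, the alignments $\mathbf W_p$ and the imputed blocks $\mathbf H_p^{(u)}$ have orthonormal columns. Each $\mathbf H_p^{(u)}$ is supported on the rows missing from view $p$, and $\boldsymbol\beta$ is a nonnegative unit vector. Setting $\lambda=0$ gives EE-IMVC.

### 2.2 Early and Late Fusion in Planted Models

The closest work is that of Baharav et al. [4]. For fully observed spiked data matrices, they derive the thresholds of two estimators, which stack the data either before or after taking singular vectors. They also give instances where both unweighted estimators fail and optimally weighted stacking succeeds. Their formulas suggest the order $\sqrt m$ for complete views. They concern particular estimators, however, and do not bound what can be learned by combining the two summaries.

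With missing samples, Braun et al. [5] analyze clustering of multilayer graphs. Zheng et al. [6] study the alignment of local embeddings and prove detection lower bounds. Yang et al. [7] obtain spectral thresholds for multi-view spiked Wigner models. Lei et al. [8] find a square-root loss in the number of network layers under a computational conjecture. Our losses are unconditional and arise from compressing the input. To our knowledge, the joint threshold and the $(m/2)^{2/3}$ law are new.

### 2.3 Spiked Matrices with Inhomogeneous Noise

A fused kernel on its own is a spiked matrix with block-dependent noise, a model studied in [9], [10], [11]. The parameter $\Lambda$ below and the diagonal correction in Lemma 2 come from those works. Lemma 2 is a variant of the spectral result of [11] that allows zero variances and unknown signal strengths. Our second-moment step follows [12], and splitting an eigenvalue off the Gaussian density goes back to [13].

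A GOE matrix is symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it. We use the following known result [14], [15].

**Fact 1.** *Let $\mathbf G$ be a $d\times d$ GOE matrix, $\mathbf u$ a unit vector and $t_d\to t\ge0$. In probability, the empirical spectrum of $t_d\mathbf u\mathbf u^\top+\mathbf G/\sqrt d$ tends to the semicircle law on $[-2,2]$, and its least eigenvalue tends to $-2$. If $t<1$, its $k$ largest eigenvalues tend to $2$ for each fixed $k$. If $t>1$, the squared inner product of its leading eigenvector with $\mathbf u$ tends to $1-t^{-2}$.*

## 3 The Exact Recovery Threshold

### 3.1 Formulation

Sample $i$ is observed in a nonempty set $S_i\subseteq[m]$ of views, called its pattern. The patterns are known and deterministic, and range over a fixed family $\mathcal S$. The class of samples with pattern $S$ has size $n_S$, where $n_S/n\to\pi_S>0$. View $p$ observes a set $\mathbf s_p$ of $n_p$ samples, where $n_p/n\to\rho_p>0$. Throughout this section, $m$ and $k$ are fixed and $n\to\infty$.

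The labels $\mathbf x$ are uniform in $\{\pm1\}^n$, and $\mathbf x_p$ denotes their restriction to $\mathbf s_p$. The kernels are

$$
\mathbf K_p=\frac{\theta_p}{n}\mathbf x_p\mathbf x_p^\top+\frac{\mathbf G_p}{\sqrt n},\qquad \theta_p\ge0, \tag{2}
$$

with independent GOE matrices $\mathbf G_p$ of size $n_p$. We pad them with zeros when needed. Section 4.4 derives Eq. (2) from linear kernels of Gaussian mixtures. An *instance* is a pair $(\pi,\boldsymbol\theta)$. The strength of view $p$ and the total SNR are

$$
t_p=\theta_p\sqrt{\rho_p},\qquad \gamma=\sum_p\theta_p^2\rho_p^2=\sum_pt_p^2\rho_p. \tag{3}
$$

Thus $\gamma$ is the limiting sum of the squared Frobenius norms of the signals.

A *linear fusion rule with $r$ outputs* consists of fixed matrices $\mathbf L_{ST}=\mathbf L_{TS}\in\mathbb R^{r\times m}$ whose columns outside $S\cap T$ vanish. It produces

$$
\mathbf Y_a(i,j)=\sum_p\mathbf L_{S_iS_j}(a,p)\,\mathbf K_p(i,j),\qquad 1\le a\le r. \tag{4}
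$$

Up to scale, the zero-filled average is the rule $\mathbf Y=\sum_p\mathbf K_p$. Eq. (4) also allows a missing entry to be filled by a linear combination of the same entry in other views.

The *summary* consists of the fused kernels $\mathbf Y_a$, the base matrices $\mathbf H_p$ with random column signs, their $k$ eigenvalues, and the row sums $\mathbf K_p\mathbf 1$. For the zero-filled rule, it determines the inputs of Eq. (1) as implemented in [1]. It also determines any other prior computed from the zero-filled or mean-filled average.

An estimator is a possibly randomized function $\hat{\mathbf x}\in\{\pm1\}^n$ of the summary, and may depend on the instance. Its clustering accuracy is

$$
\mathrm{ACC}=\frac12+\frac{|\langle\hat{\mathbf x},\mathbf x\rangle|}{2n}.
$$

*Weak recovery* is possible if some estimator has $\liminf\mathbb E\,\mathrm{ACC}>1/2$.

We regard an array $N$ on $\mathcal S\times\mathcal S$ as the operator $(Nf)_S=\sum_T\pi_TN_{ST}f_T$ on $L^2(\pi)$. Let $\Pi_{ST}$ be the orthogonal projector onto the row space of $\mathbf L_{ST}$, and define

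$$
F_{ST}=\|\Pi_{ST}\boldsymbol\theta\|^2,\qquad \Lambda=\lambda_{\max}(F). \tag{5}
$$

Since $F$ has nonnegative entries, $\Lambda=\|F\|$.

### 3.2 Decoupling the Base Clustering Matrices

When $t_p<1$, the columns of $\mathbf H_p$ are almost orthogonal to the labels. This does not show that they are useless. They are nonlinear functions of the same noise that enters the fused kernels, and might help to remove it. We exclude this by a change of measure.

Write

$$
\mathbf K_p=\sqrt{n_p/n}\,\big(\mathbf H_p\operatorname{diag}(\boldsymbol\omega_p)\mathbf H_p^\top+\mathbf B_p\big),\qquad \mathbf B_p\mathbf H_p=\mathbf 0. \tag{6}
$$

Let $\mathbb P$ be the joint law of $\mathbf x$ and the triples $(\mathbf H_p,\boldsymbol\omega_p,\mathbf B_p)$. Define a second law $\mathbb Q$ as follows. Draw $(\mathbf x,\{\tilde{\mathbf K}_p\})$ from Eq. (2). Independently, draw each $\mathbf H_p$ as a uniform orthonormal $k$-frame on $\mathbf s_p$, and each $\boldsymbol\omega_p$ uniformly from $[1,3]^k$. Then set

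$$
\mathbf B_p=\sqrt{n/n_p}\;\mathbf P_p\tilde{\mathbf K}_p\mathbf P_p,\qquad \mathbf P_p=\mathbf I-\mathbf H_p\mathbf H_p^\top .
$$

Under both laws, the summary is the same function of the triples, through Eq. (6).

**Lemma 1.** *Suppose that $\max_pt_p<1$. If $\mathbb Q(E_n)\le e^{-cn}$ for some $c>0$ and all large $n$, then $\mathbb P(E_n)\to0$.*

*Proof.* It suffices to show that, for each $\varepsilon>0$, the density of $\mathbb P$ with respect to $\mathbb Q$ is at most $e^{\varepsilon n}$ on a set whose $\mathbb P$-probability tends to one. Given $\mathbf x$, the views are independent under both laws. We therefore treat one view and drop its index.

Put $d=n_p$, $\mathbf u=\mathbf x_p/\sqrt d$ and $t=\theta_p\sqrt{d/n}$. Under $\mathbb P$, the matrix in parentheses in Eq. (6) is $\mathbf A=t\mathbf u\mathbf u^\top+\mathbf G/\sqrt d$. Fact 1 gives $\omega_j\to2$. For a fixed $t'\in(t_p,1)$, each column $\mathbf h_j$ satisfies

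$$
\omega_j+(t'-t)\langle\mathbf h_j,\mathbf u\rangle^2\le\lambda_{\max}(t'\mathbf u\mathbf u^\top+\mathbf G/\sqrt d)\to2 .
$$

Hence $\|\mathbf H^\top\mathbf u\|\to0$ in $\mathbb P$-probability.

Let $\mathbb P_0$ and $\mathbb Q_0$ denote the two laws at $t=0$. An $\ell\times\ell$ GOE matrix divided by $\sqrt d$ has independent eigenvalues and Haar eigenvectors. Its unordered eigenvalues have density $z_\ell^{-1}\prod_{i<j}|y_i-y_j|\,e^{-d\|\mathbf y\|^2/4}$, where [15]

$$
z_\ell=(2/d)^{\ell(\ell+1)/4}(2\pi)^{\ell/2}\prod_{j=1}^{\ell}\frac{\Gamma(1+j/2)}{\Gamma(3/2)} .
$$

Let $\mathbf B'$ be the restriction of $\mathbf B$ to the orthogonal complement of $\mathbf H$. On the set where $\boldsymbol\omega\in[1,3]^k$ and $\omega_1>\dots>\omega_k>\lambda_{\max}(\mathbf B')$, dividing the two eigenvalue densities gives

$$
\frac{d\mathbb P_0}{d\mathbb Q_0}=\frac{2^k\,d!\,z_{d-k}}{(d-k)!\,z_d}\prod_{i<j}(\omega_i-\omega_j)\prod_{j=1}^ke^{-d\omega_j^2/4}\det(\omega_j\mathbf I-\mathbf B'). \tag{7}
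$$

We evaluate this expression under $\mathbb P$. By Stirling's formula, the constant is $e^{kd/2+o(d)}$. Each Gaussian factor is $e^{-d+o(d)}$. Each determinant is at most $e^{d/2+o(d)}$. To see this, replace $\omega_j$ by $2+\delta$, apply Fact 1, and let $\delta\downarrow0$, using that the semicircle average of $\log(2-y)$ is $1/2$. The exponents cancel, so Eq. (7) is at most $e^{o(d)}$ in $\mathbb P$-probability.

Finally, the Gaussian shift formula gives

$$
\frac{d\mathbb P}{d\mathbb P_0}=e^{dt\,\mathbf u^\top\mathbf A\mathbf u/2-dt^2/4},\qquad
\frac{d\mathbb Q}{d\mathbb Q_0}=e^{dt\,\mathbf u^\top\mathbf B\mathbf u/2-dt^2\|\mathbf P\mathbf u\|^4/4}.
$$

The ratio of the first to the second is at most $\exp(\frac32dt\|\mathbf H^\top\mathbf u\|^2)=e^{o(d)}$. □

### 3.3 A Spectral Estimator

Let $\Theta$ and $N$ be symmetric arrays on $\mathcal S\times\mathcal S$, where $N$ has nonnegative entries. For a GOE matrix $\mathbf G$ independent of $\mathbf x$, put

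$$
\mathbf M(i,j)=\Theta_{S_iS_j}\frac{x_ix_j}{n}+\mathbf Z(i,j),\qquad \mathbf Z(i,j)=\sqrt{N_{S_iS_j}/n}\;\mathbf G(i,j).
$$

Let $\mathbf D$ be diagonal with $\mathbf D(i,i)=(N1)_{S_i}$. A subscript $S$ on a vector denotes its restriction to class $S$. Let $\mathbf U$ have the orthonormal columns $\mathbf x_S/\sqrt{n_S}$.

**Lemma 2.** *Suppose that $\|N\|\le\sigma^2$, where $\sigma>0$.*

*(a) In probability, $\lambda_{\max}(\pm\mathbf Z-\mathbf D/\sigma)\le\sigma+o(1)$.*

*(b) If $\lambda_{\max}(\Theta)>\sigma$, there is $c>0$ such that the leading unit eigenvector $\mathbf v$ of $\mathbf M-\mathbf D/\sigma$ satisfies $\|\mathbf U^\top\mathbf v\|\ge c$ with probability tending to one.*

*Proof.* (a) On the unit sphere, compare $X_{\mathbf v}=\mathbf v^\top\mathbf Z\mathbf v$ with

$$
X'_{\mathbf v}=\frac2{\sqrt n}\sum_{S,T}\sqrt{N_{ST}}\,\|\mathbf v_T\|\,\langle\mathbf g_{ST},\mathbf v_S\rangle ,
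$$

where the $\mathbf g_{ST}$ are independent standard Gaussian vectors. Put $b_S=\|\mathbf u_S\|\|\mathbf v_S\|-\langle\mathbf u_S,\mathbf v_S\rangle\ge0$. Expanding covariances shows that $\mathbb E(X'_{\mathbf u}-X'_{\mathbf v})^2-\mathbb E(X_{\mathbf u}-X_{\mathbf v})^2$ equals

$$
\frac2n\sum_{S,T}N_{ST}\Big[\big(\|\mathbf u_S\|\|\mathbf u_T\|-\|\mathbf v_S\|\|\mathbf v_T\|\big)^2+2b_Sb_T\Big]\ge0 .
$$

The normalized Gram matrices of the $\mathbf g_{ST}$ converge. Hence, up to a uniform error that vanishes in mean,

$$
X'_{\mathbf v}\le2\sum_S\|\mathbf v_S\|\Big(\pi_S\sum_TN_{ST}\|\mathbf v_T\|^2\Big)^{1/2}\le\sigma+\frac{\mathbf v^\top\mathbf D\mathbf v}{\sigma}.
$$

Apply the Sudakov–Fernique inequality with the common mean $-\mathbf v^\top\mathbf D\mathbf v/\sigma$, and then Gaussian concentration [16]. This proves (a), since $\mathbf Z$ and $-\mathbf Z$ have the same law.

(b) Fix $\varepsilon>0$ and let $\mathbf R=((\sigma+\varepsilon)\mathbf I+\mathbf D/\sigma-\mathbf Z)^{-1}$. By (a), with high probability its eigenvalues lie between two positive constants. Let $\zeta_S$ be the average of $\mathbf R(i,i)$ over class $S$. The Schur complement formula reads

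$$
1/\mathbf R(i,i)=\sigma+\varepsilon+\mathbf D(i,i)/\sigma-\mathbf Z(i,i)-\mathbf z_i^\top\mathbf R^{(i)}\mathbf z_i .
$$

Here $\mathbf R^{(i)}$ is the inverse of the minor that omits $i$, and it is independent of the off-diagonal column $\mathbf z_i$. After zero padding, it differs from $\mathbf R$ by a rank-one matrix of bounded norm. Concentration of Gaussian quadratic forms therefore gives $\mathbf z_i^\top\mathbf R^{(i)}\mathbf z_i=(N\zeta)_{S_i}+o(1)$, uniformly in $i$. It follows that

$$
1/\zeta_S=\sigma+\varepsilon+\big(N(1/\sigma-\zeta)\big)_S+o(1).
$$

Put $\delta_S=(1/\sigma-\zeta_S)_+$. Wherever $\delta_S>0$, we have $1/\zeta_S\ge\sigma+\sigma^2\delta_S+\sigma^3\delta_S^2$, so

$$
\sigma^2\delta_S+\sigma^3\delta_S^2\le\varepsilon+(N\delta)_S+o(1).
$$

Multiply by $\pi_S\delta_S$, sum, and use $\|N\|\le\sigma^2$ and $\delta_S\le1/\sigma$. This gives $\sigma^4\sum_S\pi_S\delta_S^3\le\varepsilon+o(1)$. For small enough $\varepsilon$, with high probability $\max_S1/\zeta_S$ is therefore below $\lambda_{\max}(\Theta)$ by a fixed margin.

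Since $\mathbf x$ is independent of $\mathbf R$, Chebyshev's inequality gives $\mathbf C:=\mathbf U^\top\mathbf R\mathbf U=\operatorname{diag}(\zeta)+o(1)$. The signal is $\mathbf U\boldsymbol\Theta_n\mathbf U^\top$, where $\boldsymbol\Theta_n(S,T)=\sqrt{n_Sn_T}\,\Theta_{ST}/n$ and $\lambda_{\max}(\boldsymbol\Theta_n)\to\lambda_{\max}(\Theta)$.

If $\lambda_{\max}(\mathbf M-\mathbf D/\sigma)\le\sigma+\varepsilon$, then $\mathbf U\boldsymbol\Theta_n\mathbf U^\top\preceq\mathbf R^{-1}$. Congruence by $\mathbf R\mathbf U\mathbf C^{-1}$ gives $\boldsymbol\Theta_n\preceq\mathbf C^{-1}$, contradicting the margin. So the leading eigenvalue exceeds $\sigma+\varepsilon$ with high probability. Part (a) then yields $\mathbf v^\top\mathbf U\boldsymbol\Theta_n\mathbf U^\top\mathbf v\ge\varepsilon/2$. □

Such a vector gives weak recovery. Restrict it to a uniformly chosen class. With probability bounded away from zero, the result $\mathbf v'$ satisfies $|\langle\mathbf v',\mathbf x\rangle|\ge c'\sqrt n$ for a constant $c'>0$. Set its entries of magnitude above $2/(c'\sqrt n)$ to zero, which changes the inner product by at most $c'\sqrt n/2$. Independent signs with means $c'\sqrt n\,v_i'/2$ then achieve $|\langle\hat{\mathbf x},\mathbf x\rangle|\ge(c'^2/4-o(1))n$.

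### 3.4 The Joint Threshold

**Theorem 1.** *Consider the model in Eq. (2) and any linear fusion rule.*

*(a) If $\max_pt_p<1$ and $\Lambda<1$, then $\mathrm{ACC}\to1/2$ in probability for every estimator.*

*(b) If $\max_pt_p>1$ or $\Lambda>1$, then weak recovery is possible.*

*Proof.* For (b), if $t_p>1$, use Fact 1 and round the first column of $\mathbf H_p$. If $\Lambda>1$, the fused kernels determine

$$
\mathbf M(i,j)=\big\langle\Pi_{S_iS_j}\boldsymbol\theta,(\mathbf K_p(i,j))_p\big\rangle .
$$

Lemma 2 applies with $\Theta=N=F$ and $\sigma=\sqrt\Lambda$.

For (a), fix $\delta>0$. By Lemma 1, it suffices to show that $\mathbb Q(|\langle\hat{\mathbf x},\mathbf x\rangle|\ge\delta n)$ is exponentially small. Condition on the estimator's random seed and on all $(\mathbf H_p,\boldsymbol\omega_p)$. Under $\mathbb Q$ these are independent of $(\mathbf x,\tilde{\mathbf K})$, and the bounds below are uniform in their values.

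*Step 1: A Gaussian experiment.* Restrict $\mathbf 1$ and every column of every $\mathbf H_p$ to each class. Let $\mathbf V$ be the orthogonal projector onto the span of these restrictions. It is block diagonal over the classes and has rank at most $q=|\mathcal S|(mk+1)$. By Eq. (6), $\mathbf K_p-\tilde{\mathbf K}_p$ is a function of $\tilde{\mathbf K}_p\mathbf V$.

Consider the space of $m$-tuples of symmetric matrices whose $p$-th member is supported on $\mathbf s_p\times\mathbf s_p$, with the Frobenius inner product. In this space, $\tilde{\mathbf K}$ is Gaussian with covariance $2/n$ times the identity and mean $\boldsymbol\mu_{\mathbf x}=(\theta_p\mathbf x_p\mathbf x_p^\top/n)_p$.

Define two orthogonal projectors on this space. The first, $\Pi$, applies $\Pi_{S_iS_j}$ to the vector of $(i,j)$ entries. The second, $\Psi$, multiplies each matrix on both sides by $\mathbf I-\mathbf V$. On each block of two classes, $\Pi$ acts on the view index and $\Psi$ on the sample indices, so they commute. Thus

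$$
\Phi=\Pi+(I-\Pi)(I-\Psi)
$$

is an orthogonal projector. The observation $\Phi\tilde{\mathbf K}$ determines both $\Pi\tilde{\mathbf K}$ and $(I-\Psi)\tilde{\mathbf K}$, and hence the whole summary.

*Step 2: Its second moment.* Let $\ell_{\mathbf x}$ be the likelihood ratio of $\Phi\tilde{\mathbf K}$ given $\mathbf x$ against its centered law. Let $\mathbb E_0$ denote expectation under that centered law. Then

$$
\mathbb E_0[\ell_{\mathbf x}\ell_{\mathbf x'}]=\exp\big(\tfrac n2\langle\Phi\boldsymbol\mu_{\mathbf x},\boldsymbol\mu_{\mathbf x'}\rangle\big).
$$

Put $\chi=\sum_S\langle\mathbf x_S,\mathbf x'_S\rangle^2/n_S$ and fix $\Lambda<a<b<1$. For large $n$,

$$
n\langle\Pi\boldsymbol\mu_{\mathbf x},\boldsymbol\mu_{\mathbf x'}\rangle=\frac1n\sum_{S,T}F_{ST}\langle\mathbf x_S,\mathbf x_S'\rangle\langle\mathbf x_T,\mathbf x_T'\rangle\le a\chi .
$$

For $\eta>0$, let $\mathcal X=\{\mathbf x:\|\mathbf V\mathbf x\|^2\le\eta n\}$. Hoeffding's inequality gives $\mathbb Q(\mathbf x\notin\mathcal X)\le2qe^{-\eta n/(2q)}$. On $\mathcal X$,

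$$
\|(I-\Psi)\boldsymbol\mu_{\mathbf x}\|^2=\sum_p\frac{\theta_p^2}{n^2}\big(\|\mathbf x_p\|^4-\|(\mathbf I-\mathbf V)\mathbf x_p\|^4\big)\le2\eta\|\boldsymbol\theta\|^2 .
$$

Consequently,

$$
\mathbb E_0[\ell_{\mathbf x}\ell_{\mathbf x'}]\le\exp\big(a\chi/2+\eta\|\boldsymbol\theta\|^2n\big),\qquad \mathbf x,\mathbf x'\in\mathcal X. \tag{8}
$$

*Step 3: From the second moment to accuracy.* Let $\mathcal A=\{\mathbf x\in\mathcal X:|\langle\hat{\mathbf x},\mathbf x\rangle|\ge\delta n\}$ and $\Xi=2^{-n}\sum_{\mathbf x\in\mathcal A}\ell_{\mathbf x}$. Then $\mathbb Q(\mathbf x\in\mathcal A)=\mathbb E_0\Xi$.

If $\Xi>0$, draw $\mathbf x$ and $\mathbf x'$ independently from $\mathcal A$ with probabilities proportional to $\ell$. They satisfy

$$
\mathbb E\langle\mathbf x,\mathbf x'\rangle^2=\|\mathbb E\,\mathbf x\mathbf x^\top\|_{\mathrm F}^2\ge\big(\mathbb E\langle\hat{\mathbf x},\mathbf x\rangle^2/n\big)^2\ge\delta^4n^2 .
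$$

So with probability at least $\delta^4/2$ we have $\chi\ge\langle\mathbf x,\mathbf x'\rangle^2/n\ge\delta^4n/2$. Equivalently,

$$
\Xi^2\le\frac2{\delta^4}\,4^{-n}\sum_{\mathbf x,\mathbf x'\in\mathcal A}\ell_{\mathbf x}\ell_{\mathbf x'}\mathbb 1\{\chi\ge\delta^4n/2\}.
$$

Enlarge the sum from $\mathcal A$ to $\mathcal X$, take $\mathbb E_0$, and use Eq. (8). For independent uniform labels, $\chi$ is a sum of $|\mathcal S|$ independent squares of $1$-sub-Gaussian variables, so $\mathbb Ee^{b\chi/2}\le(1-b)^{-|\mathcal S|/2}$. Therefore

$$
(\mathbb E_0\Xi)^2\le\frac2{\delta^4}(1-b)^{-|\mathcal S|/2}\exp\big(\eta\|\boldsymbol\theta\|^2n-(b-a)\delta^4n/4\big).
$$

This is exponentially small when $\eta$ is small enough. □

## 4 Worst-case Analysis of the Prior

A *scheme* assigns a fusion rule to each pattern distribution $\pi$, without access to $\boldsymbol\theta$ or to the kernel values. For $m\ge2$ and $0\le\rho_0\le1$, its *critical SNR* is

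$$
\gamma^\star=\sup\{\gamma:\ \min_p\rho_p\ge\rho_0\text{ and weak recovery from the summary is impossible}\}.
$$

The two baselines in Table 1 follow from Theorem 1.

- If all kernels are kept, then $\Lambda\ge\langle1,F1\rangle=\gamma$. Complete views with $\gamma<1$ defeat every scheme, since then $\Lambda\le\gamma$ and $t_p^2\le\gamma$. Hence $\gamma^\star=1$.
- If no fused kernel is kept, then $\gamma>m$ forces some $t_p>1$. Complete views with all $t_p$ just below $1$ are unrecoverable. Hence $\gamma^\star=m$.

For the other cases we use a consequence of Lemma 2. Let $1_p\in L^2(\pi)$ be the indicator of $\{S:p\in S\}$. A weighted sum $\sum_pw_p\mathbf K_p$ has $\Theta=\sum_pw_p\theta_p\,1_p\otimes1_p$ and $N=\sum_pw_p^2\,1_p\otimes1_p$. We have $\|N\|\le\sum_pw_p^2\rho_p$ and $\lambda_{\max}(\Theta)\ge\langle1,\Theta1\rangle$. Weak recovery is therefore possible whenever

$$
\sum_pw_pt_p\rho_p^{3/2}>\sigma:=\Big(\sum_pw_p^2\rho_p\Big)^{1/2}. \tag{9}
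$$

Computing the corresponding eigenvector does not require $\boldsymbol\theta$.

### 4.1 The Zero-filled Prior

For $y\ge1$, define

$$
\varphi(y)=\min_{\rho_0\le\rho\le1,\ \rho>0}\big(\rho y^2+y/\rho\big).
$$

The minimum is attained at $\rho=\max\{\rho_0,y^{-1/2}\}$. The ratio $\varphi(y)/y$ is increasing, and $2y^{3/2}\le\varphi(y)\le y^2+y$. Let $J\ge1$ be the solution of $\varphi(J)=m$. Then $J\ge\sqrt m-1$.

**Theorem 2.** *In the model of Eq. (2), the zero-filled scheme satisfies*

$$
(1-5J^{-1/2})\,J\le\gamma^\star\le(1+m^{-1/3})\,J .
$$

*In particular, as $m\to\infty$,*

$$
\gamma^\star\sim\begin{cases}(m/2)^{2/3}&\text{if }\rho_0\le(2/m)^{1/3},\\[2pt] \sqrt{m/\rho_0}&\text{if }\rho_0m^{1/3}\to\infty .\end{cases}
$$

*Proof.* *Upper bound.* Take an unrecoverable instance, and assume $\gamma\ge1$. Theorem 1(b) gives $t_p\le1$ for all $p$. With $A=\sum_pt_p\rho_p^{3/2}$, Eq. (9) gives $A^2\le\sum_p\rho_p$. For any $a\ge0$, the inequality $A^2\ge2aA-a^2$ yields

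$$
m\ge A^2+\sum_p(1-\rho_p)\ge\sum_pt_p^2\rho_p\Big(2a\sqrt{\rho_p}+\frac1{\rho_p}-1\Big)-a^2 .
$$

Choose $a=\gamma\sqrt{\bar\rho}$, where $\bar\rho=\max\{\rho_0,\gamma^{-1/2}\}$. The function $2a\sqrt\rho+1/\rho$ decreases up to $a^{-2/3}$ and increases afterwards. Its minimum over $\rho\ge\rho_0$ is thus attained at $\bar\rho$. Therefore

$$
m\ge\bar\rho\gamma^2+\gamma/\bar\rho-\gamma=\varphi(\gamma)-\gamma .
$$

This implies $\gamma\le m^{2/3}$. If $\gamma>J$, it also implies $m\gamma/J\le\varphi(\gamma)\le m+m^{2/3}$, which is the upper bound.

*Lower bound.* Put

$$
\rho=\max\{\rho_0,J^{-1/2}\},\qquad s=\lfloor J/\rho\rfloor,\qquad \nu=\rho J,\qquad t=\frac{\nu}{\nu+2}. \tag{10}
$$

Under $\pi$, let the first $s$ views be present independently with probability $\rho$, and give them strength $t_p=t$. Let the other views be complete, with $\theta_p=0$. There are $m-s\ge\rho J^2$ of them.

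For independent patterns $S,T\sim\pi$, the count $B=|S\cap T\cap[s]|$ is binomial with mean $s\rho^2\le\nu$. Eq. (5) becomes

$$
F_{ST}=\frac{t^2B^2}{\rho\,(B+m-s)}\le\frac{t^2B^2}{\nu^2}.
$$

The $j$-th factorial moment of $B$ is at most $\nu^j$, so

$$
\mathbb EB^4\le\nu^4+6\nu^3+7\nu^2+\nu<(\nu+2)^4 .
$$

Bounding the operator norm by the Hilbert–Schmidt norm gives $\Lambda\le(\mathbb EF_{ST}^2)^{1/2}<1$. Since $t<1$, Theorem 1(a) applies. As $\nu\ge\sqrt J$, this instance has

$$
\gamma=t^2s\rho\ge(1-4J^{-1/2})(J-1)\ge(1-5J^{-1/2})J .
$$

The two special cases follow by solving $\varphi(J)=m$. □

For $\rho_0=0$, half of the views in this instance are always available but uninformative. The other half are informative, but each is observed on a fraction $(2/m)^{1/3}$ of the samples. Each informative view is just too weak to appear in its own eigenvectors. Their sum is just too weak to appear above the noise of the complete views.

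### 4.2 An Optimal Fixed Prior

The noise in view $p$ has spectral norm about $2\sqrt{\rho_p}$, so equal weights favor frequently observed views. Algorithm 1 removes this imbalance. Like the original prior, it requires one weighted sum and one partial eigendecomposition.

**Algorithm 1** Rate-balanced Prior

1. **Input:** $\{\mathbf K_p,\mathbf s_p,\rho_p\}_{p=1}^m$ and $k$.
2. Form $\mathbf Y=\sum_p\mathbf K_p/\sqrt{\rho_p}$ from the zero-filled kernels.
3. Subtract $|S_i|/\sqrt m$ from $\mathbf Y(i,i)$ for each $i$.
4. **Output:** the $k$ leading eigenvectors, as $\mathbf H_0$.

**Theorem 3.** *In the model of Eq. (2), the following hold for every $\rho_0$.*

*(a) If $\gamma>\sqrt m$, weak recovery is possible from the base matrices and the prior of Algorithm 1.*

*(b) Every scheme with $r$ outputs has $\gamma^\star\ge\sqrt m-r/2-1$.*

*(c) For $1\le r\le m$, the best scheme with $r$ outputs has $\gamma^\star=\Theta(\min\{\sqrt m,m/r\})$, with absolute constants.*

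*Proof.* (a) If some $t_p>1$, use $\mathbf H_p$. Otherwise $\sum_pt_p\rho_p\ge\gamma>\sqrt m$, which is Eq. (9) for $w_p=\rho_p^{-1/2}$. For these weights, $\sigma=\sqrt m$ and $\mathbf D(i,i)=|S_i|$. The eigenvector in Lemma 2 is thus the first column of $\mathbf H_0$.

(b) Take complete views, so that the rule is described by one projector $\Pi$ of rank at most $r$. For a uniform $s$-subset $V\subseteq[m]$,

$$
\mathbb E\,\mathbf 1_V\mathbf 1_V^\top\preceq\frac{s^2}{m^2}\mathbf 1\mathbf 1^\top+\frac sm\mathbf I,
\qquad\text{so}\qquad
\mathbb E\|\Pi\mathbf 1_V\|^2\le\frac{s(s+r)}m .
$$

If $s(s+r)\le m$, some $V$ has $\|\Pi\mathbf 1_V\|\le1$. Theorem 1(a) then applies to $\boldsymbol\theta=t\mathbf 1_V$ for every $t<1$, and hence $\gamma^\star\ge s$. Take $s=\lfloor\sqrt m-r/2\rfloor$ when this is positive.

(c) For the lower bound, take $s=\lfloor\frac12\min\{\sqrt m,m/r\}\rfloor$ above, and recall that $\gamma^\star\ge1$. For the upper bound, part (a) gives $\sqrt m$. Alternatively, split the views into $r$ groups of size at most $\lceil m/r\rceil$ and sum each group. Since $\boldsymbol\theta\ge0$,

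$$
F_{ST}\ge\lceil m/r\rceil^{-1}\sum_{p\in S\cap T}\theta_p^2 .
$$

Thus $\Lambda\ge\gamma/\lceil m/r\rceil$, and Theorem 1(b) gives $\gamma^\star\le\lceil m/r\rceil$. □

### 4.3 From Chance to Almost Perfect Accuracy

Weak recovery guarantees only a positive advantage. On the instance of Theorem 2, the two priors differ by much more.

**Theorem 4.** *Fix $k$, and take the instance in Eq. (10) with $\rho_0=0$. Every estimator based on the zero-filled summary has $\mathrm{ACC}\to1/2$ in probability. In contrast, with probability tending to one as $n\to\infty$, the signs of the first column returned by Algorithm 1 have $\mathrm{ACC}\ge1-O(m^{-1/3})$. The same bound holds for every consensus iterate of EE-R-IMVC run with this prior and $\lambda\ge m$.*

*Proof.* The first claim was shown in Theorem 2. For the second, write $1_p/\sqrt\rho=\sqrt\rho\cdot1+e_p$ for $p\le s$. The $e_p$ are centered, mutually orthogonal and of norm at most $1$. The signal array of $\mathbf Y$ is $\Theta=(t/\rho)\sum_{p\le s}1_p\otimes1_p$, so

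$$
\|\Theta-ts\rho\,1\otimes1\|\le\sqrt{s\rho}+1 .
$$

Lemma 2(a) bounds the norm of the noise by $2\sqrt m+o(1)$, and the diagonal correction has norm at most $\sqrt m$. With high probability, the matrix in Algorithm 1 is therefore within $5\sqrt m$ of $ts\rho\,\mathbf x\mathbf x^\top/n$ in spectral norm. By the Davis–Kahan theorem, its leading eigenvector satisfies

$$
\min_\pm\|\mathbf v\pm\mathbf x/\sqrt n\|^2\le\frac{200m}{(ts\rho)^2}=O(m^{-1/3}),
$$

because $ts\rho\sim(m/2)^{2/3}$. Each wrong sign contributes at least $1/n$ to this squared distance.

Finally, each consensus iterate maximizes $\operatorname{Tr}(\mathbf H^\top(\mathbf T+\lambda\mathbf H_0))$, where $\mathbf T$ is the sum in Eq. (1) and $\|\mathbf T\|_{\mathrm F}\le\sqrt{2mk}$. Comparison with the feasible point $\mathbf H_0$ gives

$$
\tfrac\lambda2\|\mathbf H-\mathbf H_0\|_{\mathrm F}^2\le\operatorname{Tr}((\mathbf H-\mathbf H_0)^\top\mathbf T).
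$$

Hence $\|\mathbf H-\mathbf H_0\|_{\mathrm F}^2\le8mk/\lambda^2\le8k/m$, and the bound carries over to the first column of $\mathbf H$. □

### 4.4 Discussion and Extension

*Equal missing rates:* When all $\rho_p$ coincide, zero filling and rate balancing agree up to scale. On such instances, the zero-filled summary already permits weak recovery for every $\gamma>\sqrt m$. This supports the design of [1] under symmetric missing protocols. The exponent $2/3$ is caused by unequal rates.

*Plain eigenvector priors:* Theorem 2 grants access to the entire average kernel. Keeping only its leading eigenvectors costs at most a constant factor. Indeed, $\mathbf Y=\sum_p\mathbf K_p$ satisfies $\mathbf x^\top\mathbf Y\mathbf x/n\to A$, while its noise has norm at most $2\sqrt m+o(1)$. Its leading eigenvector thus gives weak recovery when $A>2\sqrt m$. If instead $A\le2\sqrt m$ and all $t_p\le1$, Hölder's inequality gives

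$$
\gamma\le\sum_p(t_p\rho_p^{3/2})^{2/3}\le m^{1/3}A^{2/3}\le(2m)^{2/3}.
$$

*Gaussian mixtures:* Suppose that view $p$ has features $x_i\mathbf a_p+\mathcal N(\mathbf 0,\mathbf I_{d+1})$, with $\|\mathbf a_p\|^2=\theta_p\sqrt{d/n}$ and $d/n^3\to\infty$. Subtract $d\mathbf I$ from its linear kernel and divide by $\sqrt{nd}$. The $d$ coordinates orthogonal to $\mathbf a_p$ contribute a normalized Wishart matrix, which approaches $\mathbf G_p/\sqrt n$ in total variation [17]. The remaining coordinate contributes the signal in Eq. (2), plus a term of Frobenius norm $O((n/d)^{1/4})=o(n^{-1/2})$. This term is independent of the Wishart matrix, so it is also negligible in total variation. Our theorems therefore hold for these kernels after this known shift and rescaling.

*Scope:* We treat two clusters and a common noise level, and the separation between $m^{2/3}$ and $\sqrt m$ is asymptotic in $m$. Theorem 1 leaves its boundary case open. The lower bounds do not cover priors that learn kernel weights or imputations from the individual kernels, such as the output of [2].

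## 5 Conclusion

In the two-cluster spiked model, we have determined how far EE-R-IMVC can be improved without changing the information it receives. The zero-filled prior reduces the worst-case SNR requirement from $m$ to about $(m/2)^{2/3}$, and no subsequent processing reduces it further. Balancing the observation rates lowers the requirement to $\sqrt m$, which is asymptotically optimal among fixed linear fusions into $o(\sqrt m)$ kernels. To pass this limit with a single fused kernel, the fusion must be nonlinear or depend on the data. Finding the limit for priors learned in this way, a direction proposed in [1], remains open.
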